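# With Polynomially Many Siblings, One Strictly Proper Reward Controls Every Short Readout of an $n$-Bit Video

Claude

*Autonomous unpublished manuscript*

## Abstract

SibPO trains a world model from one recorded future per history by comparing independent generations, called siblings, through a readout that is fixed before training. A simulator is asked many other questions, and we show that the SibPO objective of any fixed readout can be exponentially insensitive to some of them. We let the siblings choose the readout. A direct choice destroys the convexity that a proper reward needs, and we restore it exactly with a second term that counts agreement on randomly chosen readouts.

For $n$-bit videos and each group size $G\ge2$, this gives one strictly proper reward in $[0,1]$. Its regret is at least
$$c\varepsilon^2/n-C(b+\log G)/\sqrt G$$
whenever some readout with a $b$-bit description is wrong in expectation by $\varepsilon$. Nothing is assumed about the model or data distribution. A second reward satisfies a similar bound with the adversarial value of any short discriminator in place of $\varepsilon^2$. On general video spaces, $n$ is replaced by a sequential complexity of the countable readout family. For binary families this coefficient is optimal up to a constant, even among bounded rewards that know the model's likelihoods. It follows that binary readouts of $n$-bit videos can be controlled by a polynomial group with an inverse-polynomial margin exactly when their VC dimension is polynomial. The results concern expected rewards and numbers of generations. The rewards are not efficiently computable in general.

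## 1 Introduction

A world model that continues a frame of a falling cloth may be asked whether the cloth touches an object, where it lands, or whether a gripper can reach it afterwards. Each question is a readout of the generated video. The model is a good simulator only if its answers have the right frequencies for all of them, including questions that nobody had in mind during training.

Li, Jia and Chen [1] treat one readout with finitely many cells. Their method, SibPO, draws $G$ siblings for a history with a single recorded future. Its expected update follows a strictly proper divergence over the cells. Errors inside a cell go unpenalized, and refining the cells does not solve this, because siblings then almost never share a cell.

The log-likelihood of the whole video has no such blind spot. By Pinsker's inequality, its regret bounds the squared error of every readout at once. But no reward computed from a fixed number of samples has the log-likelihood as its expectation [2]. We therefore ask how much of this guarantee a finite group can deliver while the reward stays bounded and exactly proper.

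There are two obstacles. First, the reward cannot search for the readout on which the model is wrong, because one record says almost nothing about which readout that is. It has to choose its tests from the siblings. Second, once the siblings choose the test, the model can profit from influencing that choice, and the data distribution need no longer be the maximizer.

We handle the first obstacle with tests that combine several readouts and can always be extended by one more. For the second, we expand the harmful curvature in powers of one kernel. We then add an agreement term that absorbs both this curvature and the further curvature that the term itself creates. Our contributions are these.

- On a finite video space, one strictly proper reward bounds the adversarial value of every discriminator, up to a logarithmic factor and a penalty of order (description length)$/\sqrt G$ (Theorem 1). For countable readout families of finite sequential complexity on any standard Borel space, we prove a Pinsker inequality of the same form (Theorem 2).
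- Both rest on an exact convexity theorem. Every decision problem with $m$ actions and payoffs in $[0,1]$ has a bounded proper reward whose value is uniformly within $O(\log(2m)/\sqrt G)$ of the best expected payoff, whatever the size of the video space (Theorem 3).
- We prove lower bounds on the coefficients and on the group size (Theorem 4). They characterize the binary readout families on $n$-bit videos that polynomial groups can control (Corollary 2).

## 2 Related Work

**Proper rewards for finite groups usually compare samples in a representation fixed in advance.** Proper scores correspond to convex functions of the forecast [3, 4], and Ferro [5] studied their versions for finite ensembles. Frongillo, Kimpara and Waggoner [2] showed that, on a finite space, the divergences computable from $G$ samples are those of degree at most $G$ in the model. They also obtained the cross-entropy from a Poisson number of samples, with an unbounded loss. Kernel scores [4] have degree two. MaxRL [6], the polynomial rewards of Mohri, Schneider and Zhong [7] and SibPO [1] reach higher degrees on fixed outcome cells. Proposition 1 separates our reward exponentially from SibPO and from kernel scores.

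**Sampling does not preserve convexity.** Multivariate Bernstein polynomials of convex functions can fail to be convex [8]. The alternating expansion that causes the trouble below is familiar from diluted spin glasses [9]. In mechanism design, Dughmi, Hartline, Kleinberg and Niazadeh [10] obtain exact incentives from samples by drawing exactly from a softmax of unknown means. Their number of samples is random and unbounded. Theorem 3 uses a fixed number of samples, each of which reveals the payoffs of all actions.

**The control of many tests is understood when the distribution is known.** We borrow the discriminator objective from generative adversarial networks [11] and the repeated reweighting of a density by discriminators from boosted generative models [12]. The equivalence between martingale inequalities and uniformly convex potentials is due to Pisier [13], and it has a counterpart in online learning [14]. Our use of sequential complexity [15, 16] and the proof of Theorem 4(1) follow that line. What we add is an exactly proper reward that attains these guarantees from polynomially many samples.

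## 3 Problem and Analysis

### 3.1 Problem Definition

Videos lie in a standard Borel space $\mathcal X$, and all functions are measurable. Fix a history, with model distribution $P$ and data distribution $Q$, and write $Pf=\int f\,dP$. A *group reward* is a bounded function $s(x_1,\dots,x_G,y)$. For independent $X_1,\dots,X_G\sim P$ and $Y\sim Q$, its expectation and its *regret* are
$$S(P,Q)=\mathbb E\,s(X_1,\dots,X_G,Y),\qquad D(Q\Vert P)=S(Q,Q)-S(P,Q).$$
The reward is *proper* if $D\ge0$, and *strictly proper* if in addition $D=0$ only for $P=Q$. We call $S(P,P)$ its *value*. Suppose every sibling receives $s$ minus a baseline that does not depend on that sibling. Under the differentiability assumption of [1], the summed policy gradient then has expectation $-\nabla D$.

A *readout* is a function $f:\mathcal X\to[0,1]$. A reward has *margin $\delta$ at accuracy $\varepsilon$* for a family $\mathcal F$ if $D(Q\Vert P)\ge\delta$ whenever $|Pf-Qf|\ge\varepsilon$ for some $f\in\mathcal F$. Margins always refer to rewards in $[0,1]$.

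A *discriminator* is a function $f:\mathcal X\to(0,1)$, and its adversarial value is
$$J_f(P,Q)=P\ln(2f)+Q\ln(2-2f).$$
The supremum of $J_f$ over all $f$ is twice the Jensen–Shannon divergence [11].

Let $\operatorname{osc}g=\sup g-\inf g$. For a readout family $\mathcal F$ and a bounded function $g$, define
$$R_L(g)=\sup\ \mathbb E\operatorname{osc}\Big(g+\sum_{t=1}^L\sigma_tf_t\Big),\qquad \operatorname{dep}(\mathcal F)=\sup_{L\ge1}\frac{R_L(0)^2}{L}.\tag{1}$$
Here the $\sigma_t$ are independent uniform signs, and the first supremum runs over rules that choose $f_t\in\mathcal F$ from $\sigma_1,\dots,\sigma_{t-1}$. We call $\operatorname{dep}(\mathcal F)$ the *depth*. On $\{0,1\}^n$ it is at most $2n$. For binary readouts it has the order of the dual Littlestone dimension (Lemma 4). That dimension is the largest height of a complete binary decision tree over $\mathcal F$ in which every leaf is reached by some video.

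### 3.2 Analysis

**A fixed readout barely sees some simple errors.** Let $\mathcal X=\mathbb F_2^n$, let $P$ be uniform, and for $a\ne0$ let $Q_a$ be uniform on $\{x:a\cdot x=0\}$. The parity $a\cdot x$ has an $n$-bit description, and the model gets its frequency wrong by $1/2$.

**Proposition 1 (Fixed representations).** *For every partition of $\mathbb F_2^n$ into cells and every truncation order $M\le G-2$, some $a\neq0$ gives the SibPO divergence $D_M(Q_a\Vert P)\le G2^{-n}$. The same holds for an average over any fixed distribution of partitions. For every positive semidefinite kernel with diagonal at most one, some $a\ne0$ gives a squared maximum mean discrepancy of at most $2^{1-n}$.*

**Choosing the best test on the siblings breaks convexity.** The value of a proper reward is convex, because $S(P,P)=\sup_{P'}S(P',P)$ is a supremum of linear functions. Take three outcomes and the two tests $\mathbf 1_{\{1,2\}}$ and $\mathbf 1_{\{2,3\}}$. In terms of the sibling frequencies $\hat p$, the larger of their two sibling averages has expectation $1-\mathbb E\min(\hat p_1,\hat p_3)$. Along $p_1=p_3=t$ this equals
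$$1-(G-1)t^2+O(t^3).$$
So for no $G\ge2$ is it the value of a proper reward. The defect involves the intersection of the two tests. A correction that is sensitive to intersections of chosen tests has defects involving more tests, so all orders must be corrected together.

## 4 Method

**Overview.** The input is a countable family of *actions* $u_j:\mathcal X\to[0,1]$ with a prior $\pi_j>0$. The siblings reweight the actions, and the resulting weights define a random readout. One term rewards siblings that some action fits well. A second term rewards their agreement on the random readout. We describe binary actions first.

### 4.1 Sibling-Selected Readout

Set $\tau=1/(8\sqrt G)$. For a list of videos $z=(z_1,\dots,z_m)$, possibly empty, let
$$Z(z)=\sum_j\pi_j\prod_{i=1}^m\big(1+\tau u_j(z_i)\big),\qquad w_z(j)=\frac{\pi_j\prod_i(1+\tau u_j(z_i))}{Z(z)}.$$
Draw $k\ge0$ with probability $2^{-k-1}$, and then draw $k$ independent actions from $w_z$. Their values partition $\mathcal X$ into at most $2^k$ cells. Two videos share a cell with probability
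$$\Lambda_z(x,x')=\sum_{k\ge0}2^{-k-1}\kappa_z(x,x')^k=\frac1{2-\kappa_z(x,x')},\tag{2}$$
where $\kappa_z(x,x')=\sum_jw_z(j)\mathbf 1[u_j(x)=u_j(x')]$.

### 4.2 Group Reward

With $A=\tau G(G+1)/2$ and $x_{1:m}=(x_1,\dots,x_m)$, define
$$H(x)=\frac1A\bigg[\sum_{m=1}^G\ln Z(x_{1:m})+\frac16\sum_{m=0}^{G-2}\Lambda_{x_{1:m}}(x_{m+1},x_{m+2})\bigg].\tag{3}$$
For actions in $[0,1]$, apply (3) to the binary actions $\mathbf 1[\xi\le u_j(x)]$ on $\mathcal X\times[0,1]$, and average over independent uniform $\xi_1,\dots,\xi_G$.

The record enters by replacing one sibling at a time. If $x^{g\leftarrow y}$ is the group with $y$ in place of $x_g$, the reward is
$$s_1(x,y)=H(x)+\sum_{g=1}^G\big[H(x^{g\leftarrow y})-H(x)\big].\tag{4}$$

To make propriety strict, let $E_1,E_2,\dots$ list a countable algebra that generates the Borel sets, with repetitions allowed, and put
$$s_0(x,y)=\sum_{i\ge1}2^{-i}\Big[1-\big(\mathbf 1_{E_i}(x_1)-\mathbf 1_{E_i}(y)\big)\big(\mathbf 1_{E_i}(x_2)-\mathbf 1_{E_i}(y)\big)\Big].$$
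This mixture of Brier scores lies in $[0,1]$. Its regret is $\sum_i2^{-i}(P(E_i)-Q(E_i))^2$, which vanishes only for $P=Q$. The final reward is
$$s=(s_1+4+s_0)/12.\tag{5}$$

## 5 Theory

The rewards below depend on neither $P$ nor $Q$. One reward therefore serves all histories, and the function $f$ in each bound may differ from history to history. Proofs are in Appendix A.

**Theorem 1 (One reward bounds every short discriminator).** *Let $\mathcal X$ have $N$ elements, $2\le N<\infty$, and let $\mu$ be a positive prior on a countable family of discriminators. For every $G\ge2$ there is a strictly proper group reward in $[0,1]$ such that, for all $P$, $Q$ and all $f$ in the family,*
$$D(Q\Vert P)\ \ge\ \frac{J_f(P,Q)}{12\ln(NG)}-\frac{4\ln(8/\mu(f))}{\sqrt G}.$$

No discriminator is fitted to the records. The first term also keeps a property for which [1] prefers likelihood to the Brier score. If the model never produces an event of data probability $q$, the discriminator equal to $1/4$ on the event and $1/2$ elsewhere has value $q\ln(3/2)$. This is linear in $q$, whereas the Brier regret is quadratic.

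**Theorem 2 (A Pinsker inequality for finite groups).** *Let $\mu$ be a positive prior on a countable readout family $\mathcal F$, and let $d\ge\operatorname{dep}(\mathcal F)$ be a positive integer. For every $G\ge2$ there is a strictly proper group reward in $[0,1]$ such that, for all $P$, $Q$ and all $f\in\mathcal F$,*
$$D(Q\Vert P)\ \ge\ \frac{(Pf-Qf)^2}{1536\,d}-\frac{4\ln(10G/\mu(f))}{\sqrt G}.$$

**Corollary 1 (All short readouts).** *Fix a prefix-free code for readouts of $n$-bit videos. For each $G\ge2$, one strictly proper reward has margin $\varepsilon^2/(6144n)$ at accuracy $\varepsilon$ for all readouts of code length at most $b$. This holds simultaneously for all $b$ and $\varepsilon\in(0,1]$ with*
$$G\ge C\,n^2\varepsilon^{-4}\big(b+\ln(2n/\varepsilon)\big)^2,$$
*where $C$ is an absolute constant.*

Both theorems follow from the next one by a choice of actions. Write $K_\beta(P)=\ln\sum_j\pi_je^{\beta Pu_j}$.

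**Theorem 3 (Exact propriety under sibling selection).** *For every countable family of actions in $[0,1]$, every positive prior and every $G\ge2$, the reward $s_1$ is proper and lies in $[-4,7]$. Its value $\Phi$ satisfies*
$$\Big|\Phi(P)-\frac1A\sum_{m=1}^GK_{m\tau}(P)\Big|\le\frac3{\sqrt G}\quad\text{for all }P.\tag{6}$$
*In particular, the uniform prior on a finite set $\mathcal J$ of actions gives*
$$\Big|\Phi(P)-\max_jPu_j\Big|\le\frac{16\ln|\mathcal J|+3}{\sqrt G}.$$

The next result shows which features of these bounds are necessary.

**Theorem 4 (Lower bounds).**

1. *Let $S(P,y)\in[0,1]$ be any reward, with arbitrary dependence on $P$, and put $S(P,Q)=\int S(P,y)\,Q(dy)$. If $c>0$ and $D(Q\Vert P)\ge c(Pf-Qf)^2$ for all $P$, $Q$ and $f\in\mathcal F$, then $\operatorname{dep}(\mathcal F)\le4/c$. On $\{0,1\}^n$, if $D\ge cJ_f$ for all $P$, $Q$ and all discriminators, then $c\le8/n$.*
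2. *If a binary family has VC dimension at least $v\ge2$, every group reward in $[0,1]$ has margin at most $\varepsilon^2G/\lfloor v/2\rfloor$ at each accuracy $\varepsilon\in(0,1/2)$.*
3. *For the parities on $\mathbb F_2^n$, every group reward in $[0,1]$ has margin at most $2^{G+2-n}$ at accuracy $1/2$.*

By Part 1, exact likelihoods cannot improve the leading coefficient of Theorem 2 by more than a constant factor when $1\le\operatorname{dep}(\mathcal F)<\infty$ and $d=\lceil\operatorname{dep}(\mathcal F)\rceil$. Every family that contains a nonconstant binary readout has depth at least one.

Parities show the size of the gain. With $G\le n/2$, every reward has an exponentially small margin. SibPO has an exponentially small margin at every polynomial group size. Theorem 2 gives margin $\Omega(1/n)$ with $G=O(n^4)$.

**Corollary 2 (What polynomial groups can control).** *Let $\mathcal F_n$ be a family of binary readouts on $\{0,1\}^n$, and fix $\varepsilon\in(0,1/2)$. The following are equivalent.*

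1. *Some rewards with polynomial group size have inverse-polynomial margin at accuracy $\varepsilon$.*
2. *Some strictly proper rewards with polynomial group size have margin $\Omega(\varepsilon^2/n)$ at accuracy $\varepsilon$.*
3. *The VC dimension of $\mathcal F_n$ is bounded by a polynomial in $n$.*

## 6 Conclusion

One record per history does not force post-training to commit to a readout. With polynomially many siblings, a single strictly proper reward controls all short readouts of an $n$-bit video. In the worst case over families, its margin has the order that exact likelihoods would give.

Two questions remain open. Up to factors polynomial in $n/\varepsilon$, the required group size lies between the VC dimension and its square, and we do not know the exponent. We also do not know which readout families admit such a reward with an efficient algorithm.

## Appendix A. Proofs

For a function $\Phi$ of distributions, write
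$$\operatorname{Gap}\Phi=\Phi(P)+\Phi(Q)-2\Phi(\bar P),\qquad \bar P=(P+Q)/2.$$

### A.1 From Convex Values to Proper Rewards

**Lemma 1.** *Let $\Phi(P)=\mathbb E\,H(X_1,\dots,X_G)$ with independent $X_g\sim P$. The reward (4) has value $\Phi$. If $\Phi$ is convex, its regret is at least $\operatorname{Gap}\Phi\ge0$.*

*Proof.* This is the representation of Savage [3]. Let $\varphi(t)=\Phi(P+t(Q-P))$, which is a polynomial in $t$. Differentiating the product measure gives $S(P,Q)=\varphi(0)+\varphi'(0)$. In particular $S(Q,Q)=\Phi(Q)=\varphi(1)$. Convexity gives $\varphi'(0)\le2(\varphi(\tfrac12)-\varphi(0))$, and the claim follows. ∎

### A.2 Curvature at a Fixed List of Siblings

In this subsection the actions are binary. Products and powers of kernels are pointwise, and $(a\otimes a)(x,x')=a(x)a(x')$. We write $U\preceq V$ if $V-U$ is positive semidefinite, and $U[\nu]=\iint U\,d\nu\,d\nu$. We use two standard facts.

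- A bounded measurable kernel $U\succeq0$ has $U[\nu]\ge0$ for every finite signed measure $\nu$.
- By the Schur product theorem, $0\preceq U\preceq U'$ and $0\preceq V\preceq V'$ imply $0\preceq UV\preceq U'V'$.

Fix a list $z$, a distribution $P$ and a finite signed measure $\nu$ with $\nu(\mathcal X)=0$. Let $\langle\cdot\rangle$ denote the average over $j\sim w_z$, and put
$$a(x)=\langle u_j(x)\rangle,\qquad \ell_j(x)=\frac{\tau(u_j(x)-a(x))}{1+\tau a(x)},\qquad c=\langle\ell_j\otimes\ell_j\rangle.$$
Then $\langle\ell_j(x)\rangle=0$, $|\ell_j|\le\tau$, $c\succeq0$ and $|c|\le\tau^2\le1/128$. The identity $1+\tau u_j=(1+\tau a)(1+\ell_j)$ gives
$$Z(z,x,x')=Z(z)\,(1+\tau a(x))\,(1+\tau a(x'))\,(1+c(x,x')),\tag{7}$$
$$\frac{w_{z,x}(j)}{w_z(j)}=1+\ell_j(x),\qquad \frac{w_{z,x,x'}(j)}{w_z(j)}=\frac{(1+\ell_j(x))(1+\ell_j(x'))}{1+c(x,x')}.\tag{8}$$

Let $e_k=c^k[\nu]\ge0$ and $\lambda=\Lambda_z[\nu]\ge0$. Besides $\lambda$, three terms occur in the second derivative of the value:
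$$T_0=\iint\ln Z(z,x,x')\,\nu(dx)\nu(dx'),$$
$$T_1=\iiint\Lambda_{z,x}(x',x'')\,\nu(dx)\nu(dx')P(dx''),$$
$$T_2=\iint\Lambda_{z,x,x'}[P]\,\nu(dx)\nu(dx').$$

**Lemma 2.**

1. $T_0\ge e_1-\frac12\sum_{k\ge2}e_k$.
2. $T_1^2\le\lambda\sum_{k\ge1}e_k$.
3. $T_2\ge-2\sum_{k\ge1}3^{k-1}e_k$.
4. $e_k\le2(3\tau^2)^k\lambda$ *for all* $k\ge1$.

*Proof.* All series below converge uniformly, because $\tau<1/11$.

*Part 1.* Functions of $x$ alone or $x'$ alone integrate to zero against $\nu\otimes\nu$. By (7),
$$T_0=\ln(1+c)[\nu]=\sum_{k\ge1}(-1)^{k+1}e_k/k,$$
and every $e_k$ is nonnegative.

*Part 2.* Draw $k$ and $j_1,\dots,j_k\sim w_z$ as in Section 4.1. Let $C$ range over the resulting cells, and put $B(x)=\prod_{r\le k}(1+\ell_{j_r}(x))$. By (8), $B(x)$ is the likelihood ratio of this draw under $w_{z,x}$. Hence
$$T_1=\mathbb E\Big[(\nu B)\sum_C\nu(C)P(C)\Big].$$
Since $\sum_CP(C)^2\le1$, the second factor has mean square at most $\mathbb E\sum_C\nu(C)^2=\lambda$. For the first factor, $\mathbb E[B\otimes B\mid k]=(1+c)^k$, so
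$$\mathbb E(\nu B)^2=\sum_{k\ge0}2^{-k-1}(1+c)^k[\nu]=\frac1{1-c}[\nu]=\sum_{k\ge1}e_k.$$
The Cauchy–Schwarz inequality gives the claim.

*Part 3.* Let $\psi=\sum_CP(C)^2\in[0,1]$ and $W_k=\mathbb E[\psi\,B\otimes B\mid k]$. Then $0\preceq W_k\preceq(1+c)^k$. By (8),
$$T_2=\sum_{k\ge0}2^{-k-1}\big(W_k(1+c)^{-k}\big)[\nu].$$
Both $(1-c)^{-k}$ and $(1+c)^{-k}+(1-c)^{-k}$ are power series in $c$ with nonnegative coefficients, so both are positive semidefinite. Therefore
$$W_k(1+c)^{-k}\ \succeq\ -W_k(1-c)^{-k}\ \succeq\ -\Big(\frac{1+c}{1-c}\Big)^k.$$
Summing over $k$ gives
$$\sum_{k\ge0}2^{-k-1}\Big(\frac{1+c}{1-c}\Big)^k=\frac{1-c}{1-3c}=1+2\sum_{k\ge1}3^{k-1}c^k,$$
and the constant term integrates to zero.

*Part 4.* Write $\kappa=\kappa_z=\langle u_j\otimes u_j\rangle+\langle(1-u_j)\otimes(1-u_j)\rangle$. The covariance $\Sigma=\langle u_j\otimes u_j\rangle-a\otimes a$ satisfies $0\preceq\Sigma\preceq\kappa$, and also $a\otimes a\preceq\kappa$.

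Let $\zeta=1/(1+\tau a)=\sum_{i\ge0}(-\tau)^ia^i$. The Cauchy–Schwarz inequality with weights $\tau^i$ gives
$$\zeta\otimes\zeta\ \preceq\ \frac1{1-\tau}\sum_{i\ge0}\tau^i(a\otimes a)^i\ \preceq\ \frac1{1-\tau}\sum_{i\ge0}\tau^i\kappa^i.$$
Since $c=\tau^2(\zeta\otimes\zeta)\Sigma$, we obtain $c\preceq h(\kappa)$, where
$$h(t)=\frac{\tau^2t}{(1-\tau)(1-\tau t)}.$$
Thus $c^k\preceq h(\kappa)^k$. The power series of $h^k$ has nonnegative coefficients and converges at $t=2$, so its coefficient of $t^i$ is at most $h(2)^k2^{-i}$. Comparison with (2) gives $c^k\preceq2h(2)^k\Lambda_z$. Finally, $h(2)\le2\tau^2/(1-3\tau)\le3\tau^2$. ∎

### A.3 Proof of Theorem 3

It suffices to treat binary actions. The map $P\mapsto P\otimes\mathrm{Unif}[0,1]$ is affine and preserves the expected payoffs, and averaging over the uniform variables preserves the range of the reward.

**Convexity.** Let $\nu$ be a difference of two distributions. We differentiate $\Phi(P+t\nu)$ twice at $t=0$. This replaces $P$ by $\nu$ in each ordered pair of distinct arguments. The functions $Z(z)$ and $\Lambda_z$ are symmetric in the entries of $z$, so the terms of (3) contribute as follows.

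- The term $\ln Z(x_{1:m})$ contributes $m(m-1)T_0$ at lists of length $m-2$.
- The term $\Lambda_{x_{1:m}}(x_{m+1},x_{m+2})$ contributes $2\lambda$ at length $m$, $4mT_1$ at length $m-1$, and $m(m-1)T_2$ at length $m-2$.

Collect the terms with list length $i$, and write $r_i=(i+1)(i+2)$. The second derivative equals $A^{-1}\sum_{i=0}^{G-2}\mathbb E_{z\sim P^i}\,\Gamma_i(z)$, where
$$\Gamma_i=r_iT_0+\tfrac16\Big(2\lambda+4(i+1)T_1\mathbf 1[i\le G-3]+r_iT_2\mathbf 1[i\le G-4]\Big).$$
By Lemma 2(2),
$$4(i+1)|T_1|\le\lambda+4r_i\sum_{k\ge1}e_k.$$
Our lower bounds for the terms with $T_1$ and $T_2$ are nonpositive, so they remain valid when an indicator vanishes. Parts 1 and 3 of Lemma 2 now give
$$\Gamma_i\ \ge\ \frac\lambda6+r_ie_1\Big(1-\frac46-\frac26\Big)-r_i\sum_{k\ge2}\Big(\frac76+3^{k-2}\Big)e_k.$$
The coefficient of $e_1$ is zero. Moreover $r_i\le G^2$, and $\frac76+3^{k-2}\le3^{k-1}$ for $k\ge2$. By Lemma 2(4), the subtracted sum is at most
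$$G^2\lambda\sum_{k\ge2}2\cdot3^{k-1}(3\tau^2)^k=\frac{54\,G^2\tau^4}{1-9\tau^2}\,\lambda\le\frac\lambda{64}.$$
Thus $\Gamma_i\ge0$ for every $P$, $\nu$ and $z$. So $\Phi$ is convex, and $s_1$ is proper by Lemma 1.

**Range.** Since $0\le\ln Z(x_{1:m})\le m\tau$ and $\sum_{m=1}^Gm\tau=A$, the first sum in (3) contributes a number in $[0,1]$ to $H$. The second contributes a number in $[0,\theta]$, where
$$\theta=\frac{G-1}{6A}\le\frac8{3\sqrt G}<2.$$
Hence $0\le H\le3$.

Replacing one entry of $z$ changes $\ln Z(z)$ by at most $\tau$. By (8), the weights before and after the replacement are each within total variation $\tau/2$ of the weights without that entry. So $\kappa_z$ changes by at most $\tau$, and so does $\Lambda_z$. Replacing one of the two kernel arguments changes $\Lambda_z\in[\frac12,1]$ by at most $\frac12$. Consequently
$$\sum_g|H(x^{g\leftarrow y})-H(x)|\le\frac1A\bigg[\sum_{m=1}^Gm\tau+\frac16\sum_{m=0}^{G-2}(m\tau+1)\bigg]\le\frac76+\theta<4,$$
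and $s_1\in[-4,7]$.

**Value.** Concavity of the logarithm gives
$$\mathbb E\ln Z(X_{1:m})\le\ln\sum_j\pi_j(1+\tau Pu_j)^m\le K_{m\tau}(P).$$
For binary actions, $Z(x_{1:m})=\sum_j\pi_j\exp\big(\ln(1+\tau)\sum_iu_j(x_i)\big)$. Convexity of log-sum-exp then gives
$$\mathbb E\ln Z(X_{1:m})\ge K_{m\ln(1+\tau)}(P)\ge K_{m\tau}(P)-m\tau^2/2.$$
The difference in (6) therefore lies in $[-\tau/2,\theta]$, which proves (6).

For the uniform prior, $0\le\beta\max_jPu_j-K_\beta(P)\le\ln|\mathcal J|$. The last claim of the theorem follows from $G/A\le16/\sqrt G$. ∎

In particular, the reward (5) always lies in $[0,1]$ and is strictly proper.

### A.4 Actions That Can Be Extended

**Lemma 3.** *Fix $P$, $Q$, $\gamma\in\mathbb R$ and $\rho\in(0,\frac12]$. Let $\mathcal T$ be a set of actions, with injective maps $j\mapsto j^+$ and $j\mapsto j^-$ from $\mathcal T$ into the set of all actions. Assume the following.*

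1. *$\pi_{j^\pm}\ge\rho\pi_j$ for all $j\in\mathcal T$.*
2. *$Pu_{j^+}+Qu_{j^-}\ge Pu_j+Qu_j+\gamma-3/\sqrt G$ for all $j\in\mathcal T$.*
3. *Some action in $\mathcal T$ has prior at least $1/2$ and is pointwise at least as large as every action outside $\mathcal T$.*

*Then the reward (5) satisfies $D(Q\Vert P)\ge\gamma/12-4\ln(2/\rho)/\sqrt G$.*

*Proof.* Let $\gamma'=\gamma-3/\sqrt G$ and $\beta>0$. By assumption 3, $\mathcal T$ carries at least half of the sum that defines $e^{K_\beta(\bar P)}$. Injectivity, assumptions 1 and 2 and the Cauchy–Schwarz inequality give
$$e^{K_\beta(P)+K_\beta(Q)}\ge\Big(\sum_{j\in\mathcal T}\rho\pi_je^{\beta(Pu_{j^+}+Qu_{j^-})/2}\Big)^2\ge(\rho/2)^2e^{\beta\gamma'}e^{2K_\beta(\bar P)}.$$
Thus $\operatorname{Gap}K_\beta\ge\beta\gamma'-2\ln(2/\rho)$. Sum over $\beta=m\tau$, and use (6) and $G/A\le16/\sqrt G$:
$$\operatorname{Gap}\Phi\ \ge\ \gamma'-\frac{32\ln(2/\rho)+12}{\sqrt G}\ \ge\ \gamma-\frac{48\ln(2/\rho)}{\sqrt G}.$$
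The last step uses $16\ln4\ge15$. By Lemma 1 and the propriety of $s_0$, we have $D\ge\operatorname{Gap}\Phi/12$. ∎

In both applications, actions are indexed by finite words $\omega$ over a countable alphabet that carries a prior. A word of length $T$ receives prior $2^{-T-1}$ times the product of the priors of its letters. The empty word $\varnothing$ has prior $1/2$.

### A.5 Proof of Theorem 1

The letters are $(f,+)$ and $(f,-)$, each with prior $\mu(f)/2$. Write $f_+=f$ and $f_-=1-f$. Define probability mass functions by $p_\varnothing=1/N$ and
$$p_{\omega(f,\pm)}(x)=\Big(1-\frac1G\Big)\frac{p_\omega(x)f_\pm(x)}{\sum_{x'}p_\omega(x')f_\pm(x')}+\frac1{NG}.$$
All values lie in $[1/(NG),1]$, so $u_\omega=1+\ln p_\omega/\ln(NG)$ is an action.

Fix $f$ and let $\omega^\pm=\omega(f,\pm)$. The two denominators above sum to one, so their product is at most $1/4$. Dropping the term $1/(NG)$ and using $\ln(1-1/G)\ge-2/G$ gives
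$$P\ln p_{\omega^+}+Q\ln p_{\omega^-}\ \ge\ P\ln p_\omega+Q\ln p_\omega+J_f(P,Q)-4/G.$$
We have $\ln(NG)\ge1$ and $4/G\le3/\sqrt G$. Lemma 3 therefore applies with $\mathcal T$ the set of all words, $\rho=\mu(f)/4$ and $\gamma=J_f(P,Q)/\ln(NG)$. ∎

### A.6 Proof of Theorem 2

**A smooth potential.** Definition (1) implies, for $t\ge0$ and $f\in\mathcal F$,
$$\operatorname{osc}g\le R_t(g)\le\operatorname{osc}g+\sqrt{dt},\qquad \tfrac12\big[R_t(g+f)+R_t(g-f)\big]\le R_{t+1}(g).$$
The first pair follows from Jensen's inequality and the triangle inequality. The last inequality follows by playing $f$ first.

Set $\eta=1/(8G)$ and $L=d/\eta^2$, which is an integer, and define
$$\Psi(g)=\frac\eta L\sum_{t=0}^{L-1}R_t(g/\eta).$$
Then
$$\operatorname{osc}g\le\Psi(g)\le\operatorname{osc}g+d.\tag{9}$$
Telescoping gives
$$\tfrac12\big[\Psi(g+\eta f)+\Psi(g-\eta f)\big]-\Psi(g)\le\frac\eta L\big[R_L(g/\eta)-R_0(g/\eta)\big]\le\eta^2.$$
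Hence $i\mapsto\Psi(g+i\eta f)-\eta^2i^2$ is concave on the integers, and
$$\Psi(g+tf)+\Psi(g-tf)-2\Psi(g)\le2t^2\quad\text{for all }t\in\eta\mathbb Z.\tag{10}$$

**Actions.** The letters are pairs $(t,f)$ with $t\in\{-G\eta,\dots,G\eta\}$, each with prior $\mu(f)/(2G+1)$. Let $g_\omega$ be the sum of $tf$ over the letters of $\omega$. Fix $x_0\in\mathcal X$ and put
$$v_\omega(x)=\tfrac12\big(g_\omega(x)-g_\omega(x_0)\big)-\Psi(g_\omega),\qquad u_\omega=\max\Big\{0,\ 1+\frac{v_\omega}{4d}\Big\}.$$
By (9),
$$-\tfrac32\operatorname{osc}g_\omega-d\ \le\ v_\omega\ \le\ -\tfrac12\operatorname{osc}g_\omega,$$
so $u_\omega\in[0,1]$.

Let $\mathcal T=\{\omega:\operatorname{osc}g_\omega\le2d\}$. On $\mathcal T$ we have $v_\omega\ge-4d$, so $u_\omega=1+v_\omega/(4d)$. Outside $\mathcal T$ we have $v_\omega<-d\le v_\varnothing$. This verifies assumption 3 of Lemma 3.

**Extension.** Fix $f$ and let $\Delta=Pf-Qf$. Choose a grid point $t$ within $\eta/2$ of $\Delta/8$, and let $\omega^\pm=\omega(\pm t,f)$. By (10),
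$$Pv_{\omega^+}+Qv_{\omega^-}-Pv_\omega-Qv_\omega\ \ge\ \frac{t\Delta}2-2t^2\ \ge\ \frac{\Delta^2}{32}-\frac{\eta^2}2.$$
Since $u_{\omega^\pm}\ge1+v_{\omega^\pm}/(4d)$, assumption 2 holds with $\gamma=\Delta^2/(128d)$. Assumption 1 holds with $\rho=\mu(f)/(5G)$, because $4G+2\le5G$. Lemma 3 completes the proof. ∎

### A.7 Proof of Theorem 4

**Part 1.** Fix $L$, a rule for choosing the $f_t$, and any map $\sigma\mapsto x(\sigma)\in\mathcal X$. Let $Q_t$ be the law of $x(\sigma)$ given $\sigma_1,\dots,\sigma_t$. These laws form a martingale, and $S$ is linear in its second argument. Therefore
$$c\sum_{t=1}^L\mathbb E\big(Q_tf_t-Q_{t-1}f_t\big)^2\le\sum_{t=1}^L\mathbb E\,D(Q_t\Vert Q_{t-1})=\mathbb E\,S(Q_L,Q_L)-S(Q_0,Q_0)\le1.$$
We also have $\mathbb E[\sigma_tf_t(x(\sigma))]=\mathbb E[\sigma_t(Q_tf_t-Q_{t-1}f_t)]$. The Cauchy–Schwarz inequality gives
$$\Big|\mathbb E\sum_t\sigma_tf_t(x(\sigma))\Big|\le\sqrt{L/c}.$$
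Apply this to near-maximizers and near-minimizers of $\sum_t\sigma_tf_t$. It gives $R_L(0)\le2\sqrt{L/c}$, so $\operatorname{dep}(\mathcal F)\le4/c$.

For the second claim, let $f$ be a readout and $\Delta=Pf-Qf$. Consider the discriminator $f'=\frac12+\frac\Delta4(2f-1)$. The bound $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$ gives $J_{f'}\ge\Delta^2/2$. The $n$ coordinate readouts have $R_n(0)=n$, so their depth is at least $n$. The first claim with constant $c/2$ yields $n\le8/c$.

**Part 2.** Let $k=\lfloor v/2\rfloor$, and label $2k$ shattered points as $(i,\pm)$ for $i\le k$. Let $P$ be uniform on them. For uniform $\sigma\in\{\pm1\}^k$, let $Q_\sigma(i,\pm)=(1\pm2\varepsilon\sigma_i)/(2k)$. A readout that selects the points $(i,\sigma_i)$ separates $P$ from $Q_\sigma$ by $\varepsilon$. Applying a margin $\delta$ in both directions gives
$$2\delta\le\big[S(Q_\sigma,Q_\sigma)-S(Q_\sigma,P)\big]-\big[S(P,Q_\sigma)-S(P,P)\big].$$
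The second bracket averages to zero over $\sigma$. With $X\sim Q_\sigma^G$, the average of the first is
$$\frac\varepsilon k\sum_i\mathbb E\Big[\sigma_i\big(s(X,(i,+))-s(X,(i,-))\big)\Big]\le\frac\varepsilon k\sum_i\mathbb E\big|\mathbb E[\sigma_i\mid X]\big|.$$
Let $m_i$ be the absolute difference between the counts of $(i,+)$ and $(i,-)$ in $X$. Bayes' rule and the subadditivity of $\tanh$ on $[0,\infty)$ give
$$|\mathbb E[\sigma_i\mid X]|=\tanh\big(m_i\operatorname{artanh}(2\varepsilon)\big)\le2\varepsilon m_i.$$
Since $\sum_im_i\le G$, we get $\delta\le\varepsilon^2G/k$.

**Part 3.** We may assume $G+2\le n$. Draw $a\ne0$ uniformly, and compare the two laws of $(X_1,\dots,X_G,Y)$ obtained by averaging $Q_a^{G+1}$ and $P^G\otimes Q_a$. Both are invariant under $\mathrm{GL}_n(\mathbb F_2)$. Conditionally on linear independence, both are therefore uniform on independent tuples. Under either law, dependence has probability at most
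$$\sum_{i=0}^G2^i/2^{n-1}<2^{G+2-n}.$$
This bounds their total variation distance, and hence the average of $D(Q_a\Vert P)$. ∎

### A.8 Depth, Corollaries and Proposition 1

**Lemma 4.** *Every readout family on $\{0,1\}^n$ has depth at most $2n$. A binary family with dual Littlestone dimension $d^*\ge1$ satisfies $d^*/4\le\operatorname{dep}(\mathcal F)\le Cd^*$ for an absolute constant $C$.*

*Proof.* Replacing $f_t$ by $f_t-\frac12$ leaves the oscillation unchanged. For each $x$, the resulting martingale is sub-Gaussian with variance proxy $L/4$. The maximal inequality over $2^n$ points, applied to the maximum and to the minimum, gives $R_L(0)\le\sqrt{2Ln\ln2}$.

For the binary lower bound, let the signs choose a path in a decision tree of height $d^*$. Some video has $f_t(x)=\mathbf 1[\sigma_t=1]$ for all $t$, so the expected supremum is at least $d^*/2$. The expected infimum is at most zero. Hence $R_{d^*}(0)\ge d^*/2$.

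For the upper bound we use a theorem of Alon et al. [16]. A set system of Littlestone dimension $d^*$ satisfies $\mathbb E\sup_E|\sum_{t\le L}\sigma_t\mathbf 1_E(z_t)|=O(\sqrt{d^*L})$ when each point $z_t$ is chosen from the earlier signs. Apply it to the sets $\{f:f(x)=1\}$, $x\in\mathcal X$. ∎

*Proof of Corollary 1.* By Kraft's inequality, there is a prior with $\mu(f)\ge2^{-b}$ whenever $f$ has a code of length at most $b$. Apply Theorem 2 with $d=2n$. The first term is at least $\varepsilon^2/(3072n)$. For large enough $C$, the subtracted term is at most $\varepsilon^2/(6144n)$. ∎

*Proof of Corollary 2.* Statement 2 implies statement 1, and Theorem 4(2) shows that statement 1 implies statement 3. If the VC dimension is $v$, the Sauer–Shelah lemma gives $|\mathcal F_n|\le(2^n+1)^v$. Corollary 1 with $b=(n+1)v$ then shows that statement 3 implies statement 2. ∎

*Proof of Proposition 1.* We have $Q_a(x)-P(x)=2^{-n}(-1)^{a\cdot x}$. For a kernel $\kappa\succeq0$ with diagonal at most one, orthogonality of characters gives
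$$\sum_{a\ne0}\kappa[Q_a-P]\le2^{-n}\sum_x\kappa(x,x)\le1.$$
So some $a$ has $\kappa[Q_a-P]\le1/(2^n-1)\le2^{1-n}$, which is the claim for kernels.

The SibPO divergence is a separable Bregman divergence with curvature $w_M(p)=\sum_{m=0}^M(1-p)^m\le G$ [1]. It is therefore at most $\frac G2\kappa[Q_a-P]$, where $\kappa$ is the indicator of sharing a cell. For an average over partitions, use the averaged kernel. ∎

### A.9 Scope of the Results

The theorems describe the expected reward before any KL penalty or clipping. They do not say that policy gradients find its maximizer. We report no experiments, and our constants make the regret bounds uninformative at group sizes such as $G=8$.

The rewards sum over infinitely many words. Some computational cost is unavoidable for general readouts if pseudorandom functions exist. Let $P$ be uniform on $n$ bits, and let $Q_k$ be uniform on the graph of a pseudorandom function from $n-1$ bits to one bit with key $k$. Membership in the graph is a short readout with error $1/2$. For a polynomial-time reward in $[0,1]$, the averages over $k$ of $S(Q_k,Q_k)$ and $S(P,Q_k)$ are both negligibly far from $S(P,P)$, since otherwise the reward would distinguish the function from a random one. Its margin is therefore negligible.
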